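\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Chan}{\mathcal{C}han}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Quantum channels, Stiefel quotients, and biorthogonal Kraus operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kraus operators of a quantum channel form a point of a complex Stiefel manifold, and mixing them by a unitary matrix leaves the channel unchanged. Russkikh, Volkov, and Pechen proved that the resulting orbit space is homeomorphic to the space of channels and that the projections onto both spaces are open. In this work, we derive their theorem from a single expansion of a squared norm. A singular value decomposition makes two families of Kraus operators biorthogonal. Every off-diagonal term in the squared distance between the two channels is then non-negative and can be discarded. This gives at once the unitary freedom of Kraus representations, the continuity of the inverse map, and the openness. The proof needs neither continuity of the matrix square root nor a compactness argument, and it works for any number of Kraus operators.
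\end{abstract}

\section{Introduction}

A transformation of an open quantum system with $n$ input and $m$ output levels is modeled by a quantum channel, and every channel can be written as $\Phi(\rho)=\sum_{i=1}^{nm}K_i\rho K_i^\dagger$ with $\sum_i K_i^\dagger K_i=\I_n$~\cite{Kraus,Choi}. The constraint says that the Kraus operators $K_i$, stacked in a column, form a point of the complex Stiefel manifold $V_n(\CC^{nm^2})$. This observation was used in~\cite{Pechen,Oza} to treat quantum control problems by optimization on a manifold. Russkikh, Volkov, and Pechen~\cite[Theorem~1]{RVP} showed that the quotient $V_n(\CC^{nm^2})/\Un(nm)$ is homeomorphic to the space of channels and that the parametrization is an open map. As a consequence, passing to Kraus operators creates no false local extrema.

Several related results are known. Channels of a fixed Kraus rank were described as a quotient manifold in~\cite{Iten}, and openness for channels of bounded Kraus rank is the subject of~\cite[Ch.~8]{daSilva}. For the analogous map $X\mapsto XX^{\top}$ in semidefinite programming, openness and preservation of local minima were studied in~\cite{Burer,Nouiehed,Levin}. Quantitative continuity of Stinespring dilations goes back to~\cite{KSW}. Its sharp form for an arbitrary finite-dimensional environment was conjectured by vom Ende~\cite{vomEnde} and proved by Singh~\cite{Singh}.

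The proof in~\cite{RVP} has three independent parts. Injectivity is quoted from the unitary freedom theorem, according to which two equally long Kraus families of one channel differ by a unitary matrix (see~\cite[Sec.~2.2]{Watrous}). Continuity of the inverse comes from an operator inequality for square roots of Choi matrices. Openness comes from a general theorem on group actions. The simplest alternative known to us replaces the second part by the standard fact that a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism, and keeps the other two.

The aim of this work is to replace all three parts by one short calculation. For any two families $K$ and $L$ of $r$ Kraus operators, with channels $\Phi_K$ and $\Phi_L$, it produces a unitary $U$ such that
\begin{equation}\label{main}
\|K-U\cdot L\|_F^4\leq 2r\,\|\Phi_K-\Phi_L\|_F^2 .
\end{equation}
When the right-hand side vanishes, this is the unitary freedom theorem. When it is small, this is the openness of the parametrization.

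We do not claim the inequality itself as new. Its analogue for real matrix factorizations follows from a lemma of Ge, Jin, and Zheng~\cite[Lemma~6]{Ge}; see also~\cite[Theorem~1]{Maystre}. Aligning two families by a singular value decomposition is the classical solution of the Procrustes problem~\cite{Schonemann}. The same idea is familiar from Uhlmann's theorem~\cite{Uhlmann} and from principal angles between subspaces (see e.g.~\cite[Ch.~2]{Chen}). Our contribution is to obtain~\eqref{main} for Kraus operators by discarding off-diagonal terms, which leaves only an inequality between numbers, and to base the whole theorem on it.

Sec.~\ref{channels} fixes the notation and recalls why Kraus operators exist. Sec.~\ref{quotient} states the theorem on the quotient, together with its companion on the orbits. Sec.~\ref{landscapes} recovers the application to control landscapes. Sec.~\ref{comparison} compares the proof with the earlier ones, and Sec.~\ref{conclusions} concludes. Appendices~\ref{A} and~\ref{B} contain the proofs of Theorems~\ref{homeo} and~\ref{orbits}.

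\section{Quantum channels and Kraus operators}
\label{channels}

This section collects the standard facts needed to state the theorem, with their proofs.

We write $\M_n=\CC^{n\times n}$ and denote the matrix units by $E_{ab}$. Matrices of equal size, and linear maps from $\M_n$ to $\M_m$, carry the Frobenius inner products
\[
\langle A,B\rangle=\Tr(AB^\dagger),\qquad
\langle\Phi,\Psi\rangle=\sum_{a,b=1}^n\langle\Phi(E_{ab}),\Psi(E_{ab})\rangle .
\]
The associated norms $\|\cdot\|_F$ define the topologies on these spaces and their subsets.

A linear map $\Phi\colon\M_n\to\M_m$ is a \emph{quantum channel} if it preserves the trace and is completely positive, that is, $\mathrm{id}_{\M_k}\otimes\Phi$ preserves positive semi-definiteness for every $k$. The channels form a convex set $\Chan(n,m)$.

We regard a family $K=(K_1,\dots,K_r)$ of $m\times n$ matrices as a block column in $\CC^{rm\times n}$ and put
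\[
\Phi_K(A)=\sum_{i=1}^r K_iAK_i^\dagger .
\]
This map is completely positive, because $\mathrm{id}_{\M_k}\otimes\Phi_K$ has the same form with the operators $\I_k\otimes K_i$. Since $\Tr\Phi_K(A)=\Tr(K^\dagger KA)$, it is a channel exactly when $K^\dagger K=\I_n$.

\begin{proposition}[\cite{Kraus,Choi}]\label{existence}
Every $\Phi\in\Chan(n,m)$ equals $\Phi_K$ for some family $K$ of $nm$ matrices.
\end{proposition}

\begin{proof}
We repeat Choi's argument. The matrix $\sum_{a,b}E_{ab}\otimes E_{ab}$ equals $ww^\dagger$ for $w=\sum_a e_a\otimes e_a$, where $e_a$ is the standard basis of $\CC^n$. Hence $\sum_{a,b}E_{ab}\otimes\Phi(E_{ab})$ is positive semi-definite and can be written as $\sum_{i=1}^{nm}v_iv_i^\dagger$. Define $K_i$ by $v_i=\sum_a e_a\otimes K_ie_a$. Comparing the blocks gives $\Phi(E_{ab})=\sum_iK_iE_{ab}K_i^\dagger$.
\end{proof}

The least length of a family $K$ with $\Phi=\Phi_K$ is the \emph{Kraus rank} of $\Phi$. Let $\Chan_r(n,m)$ be the set of channels of Kraus rank at most $r$. Proposition~\ref{existence} says that $\Chan_{nm}(n,m)=\Chan(n,m)$.

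\section{The Stiefel manifold and its quotient}
\label{quotient}

In this section, we introduce the unitary action and state the results. We fix positive integers $n,m,r$ with $rm\geq n$.

\begin{definition}
For $k\leq N$, the complex Stiefel manifold $V_k(\CC^N)$ is the submanifold of $\CC^{N\times k}$ given by the equation $X^\dagger X=\I_k$. Its real dimension is $2Nk-k^2$.
\end{definition}

A short family can be padded with zeros, so the map
\[
\widetilde\pi\colon V_n(\CC^{rm})\to\Chan_r(n,m),\qquad \widetilde\pi(K)=\Phi_K,
\]
is surjective. It is continuous, being polynomial in the entries of $K$ and their conjugates.

A matrix $U=(u_{ij})\in\Un(r)$ acts on families by
\[
U\cdot K=(U\otimes\I_m)K,\qquad\text{that is,}\qquad (U\cdot K)_i=\sum_{j=1}^r u_{ij}K_j .
\]
As $U\otimes\I_m$ is unitary, the action preserves the Stiefel manifold and Frobenius distances. The relation $\sum_i u_{ij}\overline{u_{il}}=\delta_{jl}$ gives $\Phi_{U\cdot K}=\Phi_K$.

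Let $\pi\colon V_n(\CC^{rm})\to V_n(\CC^{rm})/\Un(r)$ send a point to its orbit. The orbit space has the quotient topology, in which a set $Q$ is open exactly when $\pi^{-1}(Q)$ is open. Since $\widetilde\pi$ is constant on orbits, there is a unique map $h$ with $\widetilde\pi=h\circ\pi$. We do not assume that $h$ is injective.

\begin{theorem}\label{homeo}
The map $h\colon V_n(\CC^{rm})/\Un(r)\to\Chan_r(n,m)$ is a homeomorphism, and both $\pi$ and $\widetilde\pi$ are open. In particular, for $r=nm$ the map $h$ identifies
\[
V_n(\CC^{nm^2})/\Un(nm)\cong\Chan(n,m).
\]
\end{theorem}

The case $r=nm$ is the full statement of~\cite[Theorem~1]{RVP}. See Appendix~\ref{A} for the proof. For completeness, we also record the description of the fibers, which for $r=nm$ is~\cite[Theorem~2]{RVP}.

\begin{theorem}\label{orbits}
If a channel $\Phi$ has Kraus rank $k\leq r$, then the fiber $\widetilde\pi^{-1}(\Phi)$ is the image of a smooth embedding $V_k(\CC^r)\to V_n(\CC^{rm})$. It is diffeomorphic to $\Un(r)$ exactly when $k=r$.
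\end{theorem}

This is deduced from Theorem~\ref{homeo} in Appendix~\ref{B}.

\section{Control landscapes and local extrema}
\label{landscapes}

In this section, we recall how openness yields the results of~\cite[Sec.~5]{RVP} on the absence of traps, i.e.\ of local optima that are not global. Here $r=nm$, and extrema are understood in the non-strict sense.

\begin{theorem}
Let $F\colon\Chan(n,m)\to\RR$ be any function. A point $K$ is a local minimum of $F\circ\widetilde\pi$ if and only if $\Phi_K$ is a local minimum of $F$. If $F$ is convex, every local minimum of $F\circ\widetilde\pi$ is global. The same holds for maxima and concave functions.
\end{theorem}

\begin{proof}
Since $\widetilde\pi$ is open and continuous, images of neighborhoods of $K$ are neighborhoods of $\Phi_K$, and preimages of neighborhoods of $\Phi_K$ are neighborhoods of $K$. This proves the first claim. If $F$ is convex and $F(\Psi)<F(\Phi_K)$, then $F((1-t)\Phi_K+t\Psi)<F(\Phi_K)$ for all $t\in(0,1]$, so $\Phi_K$ is not a local minimum. For maxima, replace $F$ by $-F$.
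\end{proof}

\section{Comparison with other proofs}
\label{comparison}

In this section, we specify in what sense the proof is simpler. Every approach needs the existence of Kraus operators and the continuity of $\widetilde\pi$. The table shows what is used for the remaining assertions.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
 & Proof in~\cite{RVP} & Compactness proof & This work\\
\hline
$h$ is injective & unitary freedom theorem & unitary freedom theorem & \eqref{main}\\
\hline
$h^{-1}$ is continuous & factors of Choi matrices, & Heine--Borel theorem, & \eqref{main}\\
 & $\|\sqrt A-\sqrt B\|^2\leq\|A-B\|$ & compact--Hausdorff lemma & \\
\hline
$\pi,\widetilde\pi$ are open & theorem on orbit maps & theorem on orbit maps & \eqref{main}
\end{tabular}
\end{center}

If the results in its column are simply quoted, the compactness proof also takes only a few lines. The saving is in what has to be proved. The derivation of~\eqref{main} consists of one matrix decomposition and a short calculation, which is about the cost of a usual proof of the unitary freedom theorem alone. After it, the topological assertions follow from the definitions. The argument also names the nearby Kraus operators and bounds their distance, which the compactness proof does not do.

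One could instead deduce Theorem~\ref{homeo} from the continuity theorem of~\cite{Singh}. That theorem gives more, namely a sharp dimension-free bound in the operator and diamond norms. Its proof, however, passes through Uhlmann's theorem, a minimax theorem, and the Fuchs--van de Graaf inequality.

\begin{remark}
No compactness of the Stiefel manifold is hidden in the argument. For finite $n$ and $r$, Appendix~\ref{A} remains valid when $\CC^m$ is replaced by an infinite-dimensional Hilbert space and Hilbert--Schmidt norms are used, because the only matrix decomposed there has size $r\times r$. In that setting the Stiefel manifold is not compact.
\end{remark}

\section{Conclusions}
\label{conclusions}

We have given a self-contained proof that the space of quantum channels is the quotient of a complex Stiefel manifold by the unitary group, with open projections. The reason is that the contributions of different pairs of biorthogonal Kraus operators to the difference of two channels cannot cancel. Equal channels therefore have equal aligned Kraus operators, and close channels have close ones. Thus the uniqueness and the continuity of the Kraus representation do not need separate proofs.

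\appendix

\section{Proof of Theorem~\ref{homeo}}
\label{A}

We begin with the inequality announced in the Introduction.

\begin{proposition}\label{estimate}
For any $K,L\in\CC^{rm\times n}$ there is $U\in\Un(r)$ such that
\[
\|K-U\cdot L\|_F^4\leq 2r\,\|\Phi_K-\Phi_L\|_F^2 .
\]
\end{proposition}

\begin{proof}
The assertion is unchanged if $K,L$ are replaced by $U_1\cdot K$, $U_2\cdot L$ with $U_1,U_2\in\Un(r)$, since the action preserves distances and the maps $\Phi_K,\Phi_L$. This replacement turns the matrix $G=(\langle K_i,L_j\rangle)_{i,j=1}^r$ into $U_1GU_2^\dagger$. By the singular value decomposition we may therefore assume that the families are biorthogonal:
\[
\langle K_i,L_j\rangle=p_i\delta_{ij},\qquad p_i\geq0 .
\]
We show that $U=\I_r$ then works.

For $m\times n$ matrices $A$ and $B$ one has
\[
\sum_{a,b=1}^n\langle AE_{ab}A^\dagger,BE_{ab}B^\dagger\rangle
=\sum_{a,b=1}^n(B^\dagger A)_{aa}(A^\dagger B)_{bb}=|\langle A,B\rangle|^2 .
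\]
Put $x_i=\|K_i\|_F^2$ and $y_i=\|L_i\|_F^2$. Expand the squared norm and discard the terms with $i\neq j$, which are non-negative by biorthogonality:
\begin{align*}
\|\Phi_K-\Phi_L\|_F^2
&=\sum_{i,j=1}^r\Big(|\langle K_i,K_j\rangle|^2+|\langle L_i,L_j\rangle|^2-2|\langle K_i,L_j\rangle|^2\Big)\\
&\geq\sum_{i=1}^r(x_i^2+y_i^2-2p_i^2).
\end{align*}
The numbers $d_i=\|K_i-L_i\|_F^2=x_i+y_i-2p_i$ satisfy
\[
2(x_i^2+y_i^2-2p_i^2)\geq(x_i+y_i)^2-4p_i^2=d_i(d_i+4p_i)\geq d_i^2 .
\]
Hence $\|K-L\|_F^4=\big(\sum_i d_i\big)^2\leq r\sum_i d_i^2\leq 2r\,\|\Phi_K-\Phi_L\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{homeo}]
The map $h$ is surjective and continuous because $\widetilde\pi=h\circ\pi$ is so and the orbit space has the quotient topology. If $\Phi_K=\Phi_L$, Proposition~\ref{estimate} gives $K=U\cdot L$. Thus $h$ is injective.

Let $K\in V_n(\CC^{rm})$ and $\varepsilon>0$. Take any $\Psi\in\Chan_r(n,m)$ with $\|\Phi_K-\Psi\|_F<\varepsilon^2/\sqrt{2r}$, and write $\Psi=\widetilde\pi(L)$. Proposition~\ref{estimate} gives a point $U\cdot L\in V_n(\CC^{rm})$ with $\widetilde\pi(U\cdot L)=\Psi$ and $\|K-U\cdot L\|_F<\varepsilon$. So the image of every ball around $K$ contains a ball around $\Phi_K$, and $\widetilde\pi$ is open.

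For an open set $Q$ of orbits, $h(Q)=\widetilde\pi(\pi^{-1}(Q))$ is therefore open. Hence $h$ is a homeomorphism, and $\pi=h^{-1}\circ\widetilde\pi$ is open as well.
\end{proof}

\section{Proof of Theorem~\ref{orbits}}
\label{B}

We use the same parametrization of an orbit as~\cite[Appendix~B]{RVP}. Let $K_1,\dots,K_k$ be a shortest Kraus family for $\Phi$. It is linearly independent. Otherwise, a unit vector of coefficients of a linear relation could be taken as a row of a matrix in $\Un(k)$, and acting by this matrix would make one operator zero. Consequently, the linear map
\[
T\colon\CC^{r\times k}\to\CC^{rm\times n},\qquad T(M)_i=\sum_{j=1}^kM_{ij}K_j,
\]
is injective, and its restriction to $V_k(\CC^r)$ is a smooth embedding.

By Theorem~\ref{homeo}, the fiber $\widetilde\pi^{-1}(\Phi)$ is the orbit of $K=(K_1,\dots,K_k,0,\dots,0)$. We have $U\cdot K=T(M)$, where $M$ consists of the first $k$ columns of $U$, and these matrices $M$ run through all of $V_k(\CC^r)$. So the fiber is $T(V_k(\CC^r))$. It lies in the embedded submanifold $V_n(\CC^{rm})$ of $\CC^{rm\times n}$ and is therefore embedded there too.

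The dimension of the fiber is $2rk-k^2=r^2-(r-k)^2$, which equals $\dim\Un(r)=r^2$ only for $k=r$. In that case $V_r(\CC^r)=\Un(r)$. \qed

\begin{thebibliography}{99}

\bibitem{Kraus} K.~Kraus, \emph{States, Effects, and Operations}, Springer, 1983.

\bibitem{Choi} M.-D.~Choi, Completely positive linear maps on complex matrices, \emph{Linear Algebra Appl.} 10 (1975), 285--290.

\bibitem{Pechen} A.~Pechen, D.~Prokhorenko, R.~Wu, and H.~Rabitz, Control landscapes for two-level open quantum systems, \emph{J. Phys. A} 41 (2008), 045205.

\bibitem{Oza} A.~Oza, A.~Pechen, J.~Dominy, V.~Beltrani, K.~Moore, and H.~Rabitz, Optimization search effort over the control landscapes for open quantum systems with Kraus-map evolution, \emph{J. Phys. A} 42 (2009), 205305.

\bibitem{RVP} I.~Russkikh, B.~Volkov, and A.~Pechen, Quantum channels, complex Stiefel manifolds, and optimization, arXiv:2408.09820 (2024).

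\bibitem{Iten} R.~Iten and R.~Colbeck, Smooth manifold structure for extreme channels, arXiv:1610.02513 (2016).

\bibitem{daSilva} J.~M.~S.~T.~da Silva, On quantum channels: extreme points, topology, and categorical properties, arXiv:2608.20689 (2026).

\bibitem{Burer} S.~Burer and R.~D.~C.~Monteiro, Local minima and convergence in low-rank semidefinite programming, \emph{Math. Program.} 103 (2005), 427--444.

\bibitem{Nouiehed} M.~Nouiehed and M.~Razaviyayn, Learning deep models: critical points and local openness, arXiv:1803.02968 (2018).

\bibitem{Levin} E.~Levin, J.~Kileel, and N.~Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512 (2022).

\bibitem{KSW} D.~Kretschmann, D.~Schlingemann, and R.~F.~Werner, The information-disturbance tradeoff and the continuity of Stinespring's representation, \emph{IEEE Trans. Inf. Theory} 54 (2008), 1708--1717.

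\bibitem{vomEnde} F.~vom Ende, Progress on the Kretschmann--Schlingemann--Werner conjecture, \emph{Quantum Inf. Comput.} 23 (2023), 1319--1330.

\bibitem{Singh} S.~Singh, A short proof of the modified Kretschmann--Schlingemann--Werner conjecture, arXiv:2606.16418 (2026).

\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press, 2018.

\bibitem{Ge} R.~Ge, C.~Jin, and Y.~Zheng, No spurious local minima in nonconvex low rank problems: a unified geometric analysis, arXiv:1704.00708 (2017).

\bibitem{Maystre} L.~Maystre et al., When embedding models meet: Procrustes bounds and applications, arXiv:2510.13406 (2025).

\bibitem{Schonemann} P.~H.~Sch\"onemann, A generalized solution of the orthogonal Procrustes problem, \emph{Psychometrika} 31 (1966), 1--10.

\bibitem{Uhlmann} A.~Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, \emph{Rep. Math. Phys.} 9 (1976), 273--279.

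\bibitem{Chen} Y.~Chen, Y.~Chi, J.~Fan, and C.~Ma, Spectral methods for data science: a statistical perspective, arXiv:2012.08496 (2020).

\end{thebibliography}

\end{document}
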